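\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\regret}{\mathcal{R}_{\Phi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Multi-Agent Imitation Learning:\\ Regret is Hard with Two States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Tang, Swamy, Fang and Wu on multi-agent imitation learning: a learner can reproduce an expert's occupancy measure exactly and still have a \textit{regret gap} of $\Omega(H)$, where $H$ is the horizon. We prove it in a few lines with a repeated game in which two agents each choose a bit, the reward is the product of the bits, and the state is the first agent's previous bit. Everything is deterministic, and the expert is an equilibrium because one factor of the product is always zero. We then show that this counterexample is optimal in two senses. With deterministic policies and a complete deviation class, no counterexample has fewer states, agents or actions. After its rewards are rescaled to $[-1,1]$, no counterexample has a larger gap. The same dynamics also show that the hardness persists under constant recoverability and applies to every learner that only sees demonstrations.
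\end{abstract}

\section{Introduction}

We consider \textbf{\textit{multi-agent imitation learning}} (MAIL), in which a \textit{mediator} learns from an expert's demonstrations which actions to recommend to a group of agents. The result behind the title ``Value is Easy, Regret is Hard'' of \citet[Theorem~4.3]{tang} is that a perfect imitation can still be unstable. The learner and the expert may be indistinguishable while everyone obeys, although disobeying the learner is worth $\Omega(H)$ and disobeying the expert is worth nothing. We ask:
\begin{center}
\textbf{\textit{What is the simplest game in which regret is hard?}}
\end{center}

Picture two workers beside a heavy crate. At each step, both earn $1$ if both lift, and $0$ otherwise. The expert always tells both to rest. The learner tells the first to rest, and tells the second to do whatever the first did at the previous step, starting with rest.

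\medskip\noindent\textbf{Case 1: Both Workers Obey.} Nobody ever lifts under either mediator, so the imitation is perfect.

\medskip\noindent\textbf{Case 2: One Worker Deviates.} Under the expert, the other worker keeps resting, so nothing is gained. Under the learner, a first worker who always lifts is joined from the second step on, and gains $H-1$.

\medskip
This is the whole argument. Our contributions are as follows.

\medskip\noindent\textbf{1. We give a two-state proof that regret is hard.} It yields the full statement of \citet[Theorem~4.3]{tang} directly from the definitions. It needs no chains of states, no case analysis of the expert's incentives, and no mixed equilibrium. Table~\ref{tab:games} compares our game with earlier ones.

\medskip\noindent\textbf{2. We show that the example is optimal.} It is the smallest possible in the sense of Theorem~\ref{thm:minimal}. Once rescaled, it attains the exact worst-case gap, $2(H-1)$.

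\medskip\noindent\textbf{3. We obtain two stronger forms of hardness from the same dynamics.} The gap is linear in $H$ although the game is $1$-recoverable, and no learning algorithm can avoid a linear gap from demonstrations alone.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
& States & Actions per agent & Off the expert's path \\ \hline
\citet{tang} & $2H+1$ & 3 & a gate, then a chain of rewards \\ \hline
\citet{freihautA} & 13 & 3 & a gate, then absorbing states \\ \hline
\citet{freihautB} & 3 & 2 & variants of Matching Pennies \\ \hline
Theorem~\ref{thm:main} (ours) & 2 & 2 & one agent copies the other \\ \hline
\end{tabular}
\caption{Games in which matching the expert leaves a large incentive to deviate. The second row counts the three-action instance drawn in that paper. The middle two games were built for lower bounds against all algorithms; our counterpart is Theorem~\ref{thm:any}.}
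\label{tab:games}
\end{table}

\section{Related Work}

\noindent\textbf{Multi-Agent Imitation Learning.} The regret gap goes back to \citet{waugh} in normal form games, and \citet{tang} developed it for Markov Games. Both the theorem we reprove and the plan of letting the learner differ from the expert at an unvisited state are due to \citet{tang}. Their proof is already short. In their game, a deviating agent reaches a gate state, where the mediator's recommendation decides whether play can enter a rewarding chain. Collapsing their two chains to absorbing states would still leave four states. \citet{bergerault} adapt that construction to discounted games. The guarantees for the algorithms \texttt{MALICE} and \texttt{BLADES} of \citet{tang} are separate results, which we do not revisit.

\medskip\noindent\textbf{Lower Bounds for All Learners.} \citet[Theorem~3.2]{freihautA} show that every non-interactive algorithm fails on some zero-sum game. The construction closest to ours is the three-state game of \citet[Theorem~3.1 and Corollary~3.1]{freihautB}. There, as here, one agent controls the transition and payoffs are collected in the unvisited state. Their expert plays a mixed equilibrium of a variant of Matching Pennies in that state. They obtain sample complexity bounds in terms of concentrability, which our argument does not give.

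\medskip\noindent\textbf{Repeated Games.} That observed play leaves off-path behavior undetermined is a classical point, and is the basis of self-confirming equilibrium \citep{fudenberg}. The rule our learner gives the second agent is tit-for-tat \citep{axelrod}, in the ``suspicious'' form that begins by not cooperating \citep{boyd}. We use the familiar fact that this rule behaves like unconditional defection against a partner who never cooperates.

\section{Preliminaries}

We work in the model of \citet{tang}, with finite state and action spaces.

\medskip\noindent\textbf{Markov Games.} A Markov Game (MG) has $m$ agents, a horizon $H$, states $\cS$, joint actions $\cA=\cA_1\times\dots\times\cA_m$, transitions $\mathcal{T}:\cS\times\cA\to\Delta(\cS)$, rewards $r_i:\cS\times\cA\to[-1,1]$, and an initial distribution $\rho_0$. A joint policy $\pi:\cS\to\Delta(\cA)$ generates $(s_h,\vec a_h)_{h=1}^H$ with $s_1\sim\rho_0$. Its state distribution, occupancy measure and value to agent $i$ are
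\[
d^\pi(s)=\frac1H\sum_{h=1}^H\Pr(s_h=s),\qquad
\rho^\pi(s,\vec a)=d^\pi(s)\,\pi(\vec a|s),\qquad
J_i(\pi)=H\sum_{s,\vec a}\rho^\pi(s,\vec a)\,r_i(s,\vec a).
\]
Thus $J_i(\pi)$ is the expected total reward. We write $V^\pi_{i,h}(s)$ and $Q^\pi_{i,h}(s,\vec a)$ for the expected reward over steps $h,\dots,H$ when starting from $s$ or from $(s,\vec a)$. The advantage is $A^\pi_{i,h}(s,\vec a)=Q^\pi_{i,h}(s,\vec a)-V^\pi_{i,h}(s)$.

\medskip\noindent\textbf{Mediators and Deviations.} A mediator $\sigma:\cS\to\Delta(\cA)$ draws $\vec a=(a_1,\dots,a_m)$ and privately recommends $a_i$ to agent $i$. If all agents obey, the joint policy is $\pi_\sigma=\sigma$. A \textit{deviation} is a map $\phi_i:\cS\times\cA_i\to\cA_i$. Under $\pi_{\sigma,\phi_i}$, agent $i$ plays $\phi_i(s,a_i)$ and the others obey. Each agent has a class $\Phi_i$ of deviations that contains the identity. Unless stated otherwise, $\Phi=\{\Phi_i\}$ is \textit{complete}, meaning that all such maps are allowed.

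\begin{definition}[Regret and Regret Gap]
The regret of a mediator $\sigma$ is
\[
\regret(\sigma)=\max_{i\in[m]}\max_{\phi_i\in\Phi_i}\big(J_i(\pi_{\sigma,\phi_i})-J_i(\pi_\sigma)\big).
\]
A mediator with zero regret induces a correlated equilibrium (CE). The regret gap of a learner $\sigma$ relative to an expert $\sigma_E$ is $\regret(\sigma)-\regret(\sigma_E)$.
\end{definition}

If $\rho^{\pi_\sigma}=\rho^{\pi_{\sigma_E}}$, the two mediators have equal values under every reward function. This is the strongest form of \textit{value equivalence}.

\section{On the Regret Gap under Value Equivalence}

\subsection{\texorpdfstring{One Bit of State $\implies$ Regret is Hard}{One Bit of State Implies Regret is Hard}}

The following is Theorem~4.3 of \citet{tang}, with the size of the game and the constant made explicit.

\begin{theorem}[Regret is Hard]\label{thm:main}
For every $H$, there is a common-payoff MG with two states, two agents and two actions per agent, and there are deterministic mediators $\sigma_E$ and $\sigma$, such that
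\[
\rho^{\pi_\sigma}=\rho^{\pi_{\sigma_E}},\qquad \regret(\sigma_E)=0,\qquad \regret(\sigma)\ge H-1.
\]
In particular, the regret gap is $\Omega(H)$. \hyperref[pf:main]{[Proof]}
\end{theorem}

Figure~\ref{fig:game} shows the game, and Appendix~\ref{pf:main} contains the complete proof. No later result is needed for it. Since the expert is an exact CE, the theorem also shows that value equivalence with a CE does not make the learner an approximate CE.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,font=\small]
\node[circle,draw,thick,minimum size=1cm] (z) at (0,0) {$0$};
\node[circle,draw,thick,minimum size=1cm] (o) at (3.5,0) {$1$};
\draw[->] (z) to[bend left=20] node[above] {$a_1=1$} (o);
\draw[->] (o) to[bend left=20] node[below] {$a_1=0$} (z);
\path[->] (z) edge[loop left] node {$a_1=0$} (z);
\path[->] (o) edge[loop right] node {$a_1=1$} (o);
\end{tikzpicture}
\caption{Play starts at $0$, and both agents receive $a_1a_2$. In state $s$, the expert recommends $(0,0)$ and the learner recommends $(0,s)$.}
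\label{fig:game}
\end{figure}

\begin{remark}
The proof applies unchanged to any deviation class that lets agent~1 always play $1$, including randomized and history-dependent classes. It also applies to the zero-sum game $r_1=-r_2=a_1a_2$. Both mediators are product policies, so the separation holds for Nash equilibria too.
\end{remark}

\subsection{The Example is Smallest and the Gap is Largest}

First, nothing more can be removed from the game.

\begin{theorem}[Minimal Size]\label{thm:minimal}
Let $\Phi$ be complete. If two deterministic mediators have the same occupancy measure but different regrets, then the MG has at least two states, and at least two agents have two or more actions. The same holds for randomized mediators if deviations may also depend on the time step. \hyperref[pf:minimal]{[Proof]}
\end{theorem}

Second, a larger game cannot produce a larger gap.

\begin{theorem}[Exact Worst Case]\label{thm:sharp}
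In any MG and for any deviation class, $\rho^{\pi_\sigma}=\rho^{\pi_{\sigma_E}}$ implies
\[
\regret(\sigma)-\regret(\sigma_E)\le 2(H-1).
\]
The example of Figure~\ref{fig:game} attains equality when its reward is rescaled to $2a_1a_2-1$. \hyperref[pf:sharp]{[Proof]}
\end{theorem}

In other words, \textbf{\textit{in the worst case, exact imitation controls deviations for only one step.}}

\section{Stronger Forms of Hardness from the Same Dynamics}

\subsection{Recoverability Alone Does Not Help}

The upper bounds of \citet{tang} combine coverage or expert queries with \textit{$u$-recoverability}: $|A_{i,h}^{\pi_{\sigma_E,\phi_i}}(s,\vec a)|\le u$ for all $s,\vec a,h,i,\phi_i$. In the game of their Theorem~4.3, a single action at the gate decides the rest of the episode, so $u\ge H-2$, which is as large as the gap itself. Our game has no such irreversible step.

\begin{theorem}[Hardness under Recoverability]\label{thm:recover}
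The example of Figure~\ref{fig:game}, whose regret gap is $H-1$, is $1$-recoverable. \hyperref[pf:recover]{[Proof]}
\end{theorem}

\subsection{A Better Learner Does Not Help}

Theorem~\ref{thm:main} exhibits one bad learner. \citet[Remark~4.1]{tang} argue that the obstacle is information-theoretic, and \citet{freihautA,freihautB} prove this for zero-sum games. Hiding one bit in our reward gives a short proof for common-payoff games.

\begin{theorem}[Hardness for Every Learner]\label{thm:any}
There are two common-payoff MGs with the dynamics of Figure~\ref{fig:game}, each with a deterministic zero-regret expert, for which the following holds. Any randomized algorithm that outputs a mediator, given only the dynamics and any number of expert demonstrations, has expected regret gap at least $(H-1)/4$ in one of them. \hyperref[pf:any]{[Proof]}
\end{theorem}

\section{Conclusion}

The separation between value and regret in MAIL needs only a repeated $2\times2$ game and one bit of memory. Demonstrations in which nobody cooperates cannot reveal whether cooperation would have been returned. That ambiguity alone produces the largest regret gap that exact imitation allows.

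\begin{thebibliography}{9}
\bibitem[Axelrod and Hamilton(1981)]{axelrod} R.~Axelrod and W.~D. Hamilton. The evolution of cooperation. \textit{Science}, 211:1390--1396, 1981.
\bibitem[Bergerault et~al.(2026)]{bergerault} A.~Bergerault, V.~Cevher, and N.~Mehr. Matching multiple experts: On the exploitability of multi-agent imitation learning. \textit{ICLR}, 2026. arXiv:2602.21020.
\bibitem[Boyd and Lorberbaum(1987)]{boyd} R.~Boyd and J.~P. Lorberbaum. No pure strategy is evolutionarily stable in the repeated Prisoner's Dilemma game. \textit{Nature}, 327:58--59, 1987.
\bibitem[Freihaut et~al.(2025a)]{freihautA} T.~Freihaut, L.~Viano, V.~Cevher, M.~Geist, and G.~Ramponi. Learning equilibria from data: Provably efficient multi-agent imitation learning. \textit{NeurIPS}, 2025. arXiv:2505.17610.
\bibitem[Freihaut et~al.(2025b)]{freihautB} T.~Freihaut, L.~Viano, E.~Nevali, V.~Cevher, M.~Geist, and G.~Ramponi. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025.
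\bibitem[Fudenberg and Levine(1993)]{fudenberg} D.~Fudenberg and D.~K. Levine. Self-confirming equilibrium. \textit{Econometrica}, 61:523--545, 1993.
\bibitem[Tang et~al.(2024)]{tang} J.~Tang, G.~Swamy, F.~Fang, and Z.~S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. \textit{NeurIPS}, 2024. arXiv:2406.04219.
\bibitem[Waugh et~al.(2011)]{waugh} K.~Waugh, B.~D. Ziebart, and J.~A. Bagnell. Computational rationalization: The inverse equilibrium problem. \textit{ICML}, 2011; extended version, 2013.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
Let $\cS=\cA_1=\cA_2=\{0,1\}$. Play starts in state $0$. The joint action $(a_1,a_2)$ pays both agents $a_1a_2$ and leads to state $a_1$. Set
\[
\sigma_E(s)=(0,0),\qquad \sigma(s)=(0,s).
\]
Under either mediator, obedient agents stay in state $0$ and play $(0,0)$. So the occupancy measures agree and the obedient values are $0$.

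Under $\sigma_E$, the agent who does not deviate plays $0$, so every reward is $0$. Hence $\regret(\sigma_E)=0$.

Under $\sigma$, let agent~1 always play $1$. From step $2$ on, the state is $1$ and the joint action is $(1,1)$. Hence $\regret(\sigma)\ge H-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimal}}\label{pf:minimal}
\begin{proof}
If there is only one state $s$, then $\sigma(\vec a|s)=\rho^{\pi_\sigma}(s,\vec a)$, so the two mediators coincide.

Suppose instead that every agent except, say, agent~1 has a single action. Only agent~1 can then deviate, so
\[
\regret(\sigma)=\max_{\phi_1}J_1(\pi_{\sigma,\phi_1})-J_1(\pi_\sigma).
\]
The second term depends only on the occupancy measure. It suffices to show that the first does not depend on $\sigma$. If $\sigma$ is deterministic, then $\pi_{\sigma,\phi_1}$ ranges over exactly the deterministic policies $\cS\to\cA$. If $\sigma$ is arbitrary and $\phi_1$ may depend on the time step, then the policies $\pi_{\sigma,\phi_1}$ are time-dependent Markov policies and include all the deterministic ones. By backward induction, the maximum is then the optimal value of agent~1's decision process. In both cases the two regrets are equal.
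\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}
\begin{proof}
Summing the common occupancy measure over actions shows that the two mediators have the same state distribution $d$. They therefore agree wherever $d(s)>0$, and in particular on the support of $\rho_0$.

Fix $i$ and $\phi_i$. The first state-action pair has the same law under $\pi_{\sigma,\phi_i}$ and $\pi_{\sigma_E,\phi_i}$. At each of the other $H-1$ steps, the expected rewards differ by at most $2$. Since $J_i(\pi_\sigma)=J_i(\pi_{\sigma_E})$,
\[
J_i(\pi_{\sigma,\phi_i})-J_i(\pi_\sigma)\le J_i(\pi_{\sigma_E,\phi_i})-J_i(\pi_{\sigma_E})+2(H-1).
\]
Maximizing over $i$ and $\phi_i$ gives the bound. Replacing the reward $r$ by $2r-1$ doubles every difference of values, so the example of Theorem~\ref{thm:main} attains the bound. In particular, its gap before rescaling is exactly $H-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:recover}}\label{pf:recover}
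\begin{proof}
Under $\pi_{\sigma_E,\phi_i}$, the obedient agent plays $0$ in both states, so $V_{i,h}^{\pi_{\sigma_E,\phi_i}}\equiv0$ for every $h$. Hence $A_{i,h}^{\pi_{\sigma_E,\phi_i}}(s,\vec a)=a_1a_2\in\{0,1\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}\label{pf:any}
\begin{proof}
For $\theta\in\{0,1\}$, game $\theta$ pays both agents $s\cdot\mathbf 1(a_2=\theta)$. Write $\regret^\theta$ for regret in this game. Its expert recommends $(0,0)$ in state $0$ and $(0,1-\theta)$ in state $1$. If agent~1 obeys, the state stays $0$. If agent~2 obeys, then $a_2\ne\theta$ in state $1$. Either way every reward is $0$, so the expert has zero regret. The two experts produce identical demonstrations, so the algorithm's output has the same law in both games.

Fix any mediator $\sigma$. Let $T$ be the expected number of steps that $\pi_\sigma$ spends in state $1$. Let $p_\theta$ be the probability that $\sigma$ recommends $\theta$ to agent~2 in state $1$, so that $p_0+p_1=1$. In game $\theta$, obedience earns $p_\theta T$. Agent~1 earns $p_\theta(H-1)$ by always playing $1$. Agent~2 earns $T$ by always playing $\theta$, because its action does not affect the state. Thus
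\[
\regret^\theta(\sigma)\ge p_\theta(H-1-T)\qquad\text{and}\qquad\regret^\theta(\sigma)\ge(1-p_\theta)\,T.
\]
Adding these inequalities for $\theta=0$ and $\theta=1$ gives $2\regret^0(\sigma)+2\regret^1(\sigma)\ge H-1$. Taking the expectation over the algorithm's output, we get $\mathbb E[\regret^\theta(\sigma)]\ge(H-1)/4$ for some $\theta$.
\end{proof}

\end{document}
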